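# Local Graph Partitioning with Implicit Output and Nearly Square-Root Dependence on the Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set with volume at most $s$ and Cheeger ratio at most $h$ in an arbitrary undirected graph, and let $0<\epsilon,\delta<1$. We give a randomized local algorithm that, from every seed in $S$ outside a $\delta$ fraction of its volume, finds a set with volume at most $2s$ and Cheeger ratio $O(\sqrt{h/(\epsilon\delta)})$ using $\tilde O(s^{1/2+\epsilon}h^{-5/2})$ accesses to the graph. The set is returned as a membership test, whose cost obeys the same bound. The running time of the algorithm is larger by a factor of $\exp(O(s^\epsilon))$, and this factor disappears if volume $O(s^{1+\epsilon})$ is acceptable. The exponent $1/2$ cannot be lowered.

## 1. Introduction

When a network is too large to be read, the natural cost of an algorithm is the number of *local accesses* it makes, each of which returns the degree of a vertex or one of its neighbors. A local partitioning algorithm starts from a seed in an unknown set $S$, with volume at most $s$ and Cheeger ratio at most $h$, and looks for a small set with a small Cheeger ratio. The traditional goal is a cost proportional to $s$. However, $S$ may itself be too large to read. In this paper we ask how much of it has to be examined if we only want to tell on which side of the cut any given vertex lies.

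Local partitioning began with [Spielman and Teng 04], and the PageRank algorithm of [Andersen et al. 06] achieves Cheeger ratio $O(\sqrt{h\log s})$. The main theorem of [Chung 09] states that, for a quarter of the seeds, a sweep of heat kernel pagerank finds a set with volume at most $2s$ and Cheeger ratio $O(\sqrt h)$. The argument there relies on the inequality $\lambda_{S,2}\ge 2\lambda_{S,1}$ for Dirichlet eigenvalues, which can fail when $S$ consists of two identical nonadjacent pieces, so we use none of its estimates. A polynomial-time algorithm with that guarantee would refute the small-set expansion hypothesis of [Raghavendra and Steurer 10].

Cheeger ratio $O(\sqrt{h/\epsilon})$ with the larger volume $O(s^{1+\epsilon})$ was obtained in [Kwok and Lau 12] and [Oveis Gharan and Trevisan 12]. With evolving sets, the work is $s^{\epsilon}h^{-1/2}$ times the volume of the output, up to logarithms [Andersen et al. 16]. Recently, [Li et al. 26] obtained Cheeger ratio $O(\sqrt{h\log s})$ and volume $O(s)$ in time $s^{1+o(1)}$. All these algorithms list their output, so their worst-case cost is at least linear in $s$.

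Square-root costs are known for testing expansion [Goldreich and Ron 00, Kale and Seshadhri 11], and for clustering graphs that split into expanders [Gluch et al. 21, Kapralov et al. 26]. The closest result to ours is [Kapralov and Kochetkova 26]. It answers same-cluster queries in a regular graph in time close to $\sqrt{|S|}$, with no assumption on the rest of the graph, provided that $S$ induces a sufficiently good expander. Under that hypothesis it approximately recovers $S$ itself.

Here we make no assumption on the inside of $S$. For all seeds outside a $\delta$ fraction of the volume of $S$, we find with probability $9/10$ a set $T$ with
$$\mathrm{vol}(T)\le 2s,\qquad h_T=O\big(\sqrt{h/(\epsilon\delta)}\big),$$
using $\tilde O(s^{1/2+\epsilon}h^{-5/2})$ accesses (Theorem 8.1). For fixed $\epsilon$ and $\delta$, these are the volume and Cheeger ratio asserted in [Chung 09], with $1-\delta$ in place of a quarter. The number of accesses is polynomially smaller than $s$ whenever $h\ge s^{-1/5+\epsilon}$. The running time carries an extra factor of $\exp(O(s^\epsilon))$, which is not needed if we accept volume $O(s^{1+\epsilon})$. The set $T$ is given by a membership test, in the manner of [Rubinfeld et al. 11]. As in the earlier partitioning theorems, it need not contain the seed or approximate $S$. We also show that the exponent $1/2$ is best possible (Theorem 7.1).

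The proof has three steps. We first carry out a sweep without computing the vector being swept, by letting walks from the queried vertex meet a stored sample. Two-sided estimates of this kind appear in [Goldreich and Ron 00, Lofgren et al. 15]. Next, we show that a vertex with a large return probability yields a small cut. Finally, if walks from the seed rarely reach such vertices, then the heat kernel restricted to $S$ is close to a signed sum of a few heat kernel pageranks, and we can try all choices of signs. This alternative is a local, sampled counterpart of the one between small cuts and subspace enumeration in [Arora et al. 15].

## 2. Preliminaries

Let $G=(V,E)$ be a finite undirected graph without isolated vertices. Loops and parallel edges are allowed. Let $A(x,y)=A(y,x)$ be the number of times $y$ occurs in the list of neighbors of $x$. Put $d_x=\sum_yA(x,y)$ and $W(x,y)=A(x,y)/d_x$. For a nonempty set $T$, we write $\mathrm{vol}(T)=\sum_{x\in T}d_x$, we let $\partial T$ be the set of edges leaving $T$, and we define the *Cheeger ratio*
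$$h_T=|\partial T|/\mathrm{vol}(T).$$
This agrees with the symmetric definition when $\mathrm{vol}(T)\le\mathrm{vol}(G)/2$, in particular when $\mathrm{vol}(T)\le 2s$ and $s\le \mathrm{vol}(G)/4$.

An algorithm *describes* $T$ if it outputs data from which a fixed deterministic procedure, using local accesses, decides for every $v\in V$ whether $v\in T$. All answers therefore refer to one set. Operations on real numbers and draws of uniform random numbers have unit cost. Logarithms are natural unless indicated otherwise.

For functions on $V$, put
$$\langle f,g\rangle=\sum_xd_xf(x)g(x),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\sum_xd_x|f(x)|,$$
$$\mathcal E(f)=\langle f,(I-W)f\rangle=\sum_{\{x,y\}\in E}(f(x)-f(y))^2 .$$

A *walk of duration* $\tau$ is a random walk whose number of steps is Poisson with mean $\tau$. For $X\subseteq V$, let $W_X$ be the submatrix of $W$ indexed by $X$. The restricted heat kernel $H^X_\tau=e^{-\tau(I-W_X)}$ acts on functions that vanish outside $X$. We have $H^X_\tau f(v)=\mathbb Ef(Y)$, where $Y$ is the endpoint of a walk of duration $\tau$ from $v$ that is killed if it is ever outside $X$. Killed walks contribute zero to all sums and expectations.

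**Lemma 2.1.** *The operator $H_\tau^X$ is self-adjoint, preserves nonnegativity, and does not increase $\|\cdot\|$, $\|\cdot\|_1$, or the maximum norm. For $f\ge0$, the function $H^X_\tau f$ increases with $X$. For $f\neq0$ and $\tau>0$, the function $g=H^X_\tau f$ satisfies*
$$\|g\|^2\le\|f\|\,\|H^X_{2\tau}f\|,\qquad \mathcal E(g)\le\frac{\|g\|^2}{2\tau}\log\frac{\|f\|^2}{\|g\|^2}.\tag{2.1}$$

*Proof.* The first assertions follow from the symmetry of $A$ and the description by walks. The first inequality is Cauchy–Schwarz applied to $\|g\|^2=\langle f,H^X_{2\tau}f\rangle$. An expansion in eigenfunctions shows that $\Phi(\tau)=\log\|H^X_\tau f\|^2$ is convex, with $\Phi'(\tau)=-2\mathcal E(g)/\|g\|^2$. The second inequality is $\Phi(0)\ge\Phi(\tau)-\tau\Phi'(\tau)$. □

Our algorithm can exploit a lower bound $d\ge1$ on the degrees in $S$; the choice $d=1$ is always valid. Let $U=\{v:d_v\ge d\}$ and $H_\tau=H^U_\tau$. From now on, walks are killed outside $U$ and functions vanish outside $U$. In particular,
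$$|f(v)|\le\|f\|/\sqrt d .\tag{2.2}$$
For $x\in U$, let $\mathbf e_x=\mathbf 1_{\{x\}}/d_x$ and $p_{\tau,x}=H_\tau\mathbf e_x$. Then $\|\mathbf e_x\|_1=1$ and $\|\mathbf e_x\|^2\le1/d$. The endpoint $Y$ of a walk of duration $\tau$ from $x$ equals $v$ with probability $d_vp_{\tau,x}(v)$, so $\mathbb E\,\mathbf e_Y=p_{\tau,x}$. When $d=1$, this distribution is the heat kernel pagerank with seed $x$.

We use two standard tail bounds. Let $\bar X$ be the average of $N$ independent copies of a variable $X$ with variance at most $\nu$ and $|X-\mathbb EX|\le b$. Bernstein's inequality states that
$$\Pr(|\bar X-\mathbb EX|>x)\le2\exp\Big(-\frac{Nx^2}{2\nu+2bx/3}\Big).\tag{2.3}$$
If $Z$ has mean $\nu\le x$ and is either Poisson or a sum of independent variables with values in $[0,1]$, then Chernoff's inequality states that
$$\Pr(Z\ge x)\le(e\nu/x)^x.\tag{2.4}$$

## 3. Seeds Whose Walks Stay in the Target Set

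Given $s\ge2d$ and $0<h,\epsilon,\delta<1$, we set
$$\sigma=\frac sd,\qquad \beta=\sigma^{-\epsilon/10^6},\qquad t=\frac{\delta\log(1/\beta)}{2h},\qquad \psi=\sqrt{\frac{C_0\log\sigma}{t}}.\tag{3.1}$$
Here $C_0\ge1$ is an absolute constant, large enough that the parameters called $B$ in Sections 5 and 6 are at most $\sigma^{C_0}$. Those parameters do not depend on $C_0$. Note that
$$\sqrt h\le\psi=O\big(\sqrt{h/(\epsilon\delta)}\big).$$
In Sections 4–6 we assume $\psi\le1/100$. All implied constants are absolute, and $\tilde O$ also hides a fixed power of $\log(\sigma/h)$.

Let $S\subseteq U$ satisfy $\mathrm{vol}(S)\le s$ and $h_S\le h$. We call $u\in S$ a *good seed* if
$$\|H^S_{2t}\mathbf e_u\|\ge\beta/\sqrt s.\tag{3.2}$$
The next lemma is a continuous-time variant of the escape estimate in [Oveis Gharan and Trevisan 12].

**Lemma 3.1.** *The good seeds have volume at least $(1-\delta)\mathrm{vol}(S)$.*

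*Proof.* Let $q_\tau=H^S_\tau\mathbf 1_S$, so that $0<q_\tau\le1$ on $S$. Using the symmetry of $A$ and $z+1/z\ge2$, we obtain
$$\frac{\partial}{\partial\tau}\sum_{x\in S}d_x\log q_\tau(x)=\sum_{x,y\in S}A(x,y)\frac{q_\tau(y)}{q_\tau(x)}-\mathrm{vol}(S)\ge-|\partial S|.$$
Hence
$$\sum_{x\in S} d_x\log(1/q_{2t}(x))\le2th\,\mathrm{vol}(S)=\delta\log(1/\beta)\,\mathrm{vol}(S).$$
By Markov's inequality, $q_{2t}(u)\ge\beta$ outside a set of volume at most $\delta\,\mathrm{vol}(S)$. For such $u$ we have $\beta\le\langle H^S_{2t}\mathbf e_u,\mathbf 1_S\rangle\le\sqrt s\,\|H^S_{2t}\mathbf e_u\|$. □

## 4. A Sweep by Sampling

We describe a procedure **Sweep** with the following input:

- a duration $\tau\in\{t/2,t\}$;
- numbers $1\le B\le\sigma^{C_0}$, $\Delta\ge1$, $r>0$, and $0<\zeta\le1/2$;
- a nonzero function $\alpha:U\to[0,1]$, given by a table of its nonzero values;
- a nonempty finite family $\mathcal F$ of functions $\varphi$ with $|\varphi|\le\alpha$.

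We write
$$a=\|\alpha\|_1,\qquad \mu=H_\tau\alpha,\qquad \theta_0=\frac1{100B},\qquad \omega_\theta=\frac{a}{20B\theta^2\log(100B)}.$$
A function $\varphi\in\mathcal F$ is a *witness* if, for some set $R$ with $\mathrm{vol}(R)\le r$, the function $g=H_\tau\varphi$ satisfies
$$\|g\|^2\ge a/B,\qquad \|\mu\|\le\Delta\|g\|,\qquad \|g\mathbf 1_{V\setminus R}\|\le\|g\|/10.\tag{4.1}$$
The procedure does not know $R$. We first show that the usual proof of the Cheeger inequality tolerates errors in the level sets.

**Lemma 4.1.** *Let $\varphi$ be a witness, $g=H_\tau\varphi$, and $b=\psi\mu/\Delta$. Let $T_\theta$, for $\theta_0\le\theta\le1$, be a piecewise constant family of sets with*
$$\{|g|-b\ge\theta\}\subseteq T_\theta\subseteq\{|g|+b\ge\theta\}.\tag{4.2}$$
*Then for some $\theta$ we have $\omega_\theta\le\mathrm{vol}(T_\theta)\le5r/4$ and $h_{T_\theta}\le15\psi$.*

*Proof.* We have $|g|\le1$, $\|g\|_1\le a$, and $\|b\|\le\psi\|g\|$. Since $\|\varphi\|^2\le a$, inequality (2.1) gives
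$$\mathcal E(g)\le\frac{\log B}{2\tau}\|g\|^2\le\psi^2\|g\|^2.$$
Let $L_\theta=\{|g|\ge\theta\}$. All integrals below are over $[\theta_0,1]$ with respect to $2\theta\,\mathrm d\theta$. By Cauchy–Schwarz,
$$\int|\partial L_\theta|\le\sum_{\{x,y\}\in E}|g(x)^2-g(y)^2|\le\sqrt{2\mathcal E(g)}\,\|g\|\le\sqrt2\,\psi\|g\|^2 .$$
We also have
$$\int\mathrm{vol}(L_\theta)\ge\|g\|^2-\theta_0\|g\|_1\ge0.99\|g\|^2,\qquad \int\mathrm{vol}(L_\theta\setminus R)\le0.01\|g\|^2.$$
Both $T_\theta$ and $L_\theta$ satisfy (4.2), so
$$\int\mathrm{vol}(T_\theta\triangle L_\theta)\le\big\||g|+b\big\|^2-\big\|(|g|-b)_+\big\|^2\le4\|g\|\|b\|+\|b\|^2\le4.01\psi\|g\|^2 .$$
Now $|\partial T_\theta|\le|\partial L_\theta|+\mathrm{vol}(T_\theta\triangle L_\theta)$ and $\int\omega_\theta=a/(10B)\le0.1\|g\|^2$. Since $\psi\le1/100$, it follows that
$$\int\Big(\mathrm{vol}(T_\theta)-\frac{|\partial T_\theta|}{15\psi}-5\,\mathrm{vol}(T_\theta\setminus R)-\omega_\theta\Big)\ge(0.94-0.4-0.3-0.1)\|g\|^2>0 .$$
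Any $\theta$ at which the integrand is positive has the required properties. □

We now define the sets that Sweep examines. For a sufficiently large absolute constant $C$, put
$$\eta=\frac{\psi}{4\Delta},\qquad \Lambda=C\log\frac{|\mathcal F|B\Delta(1+a/d)}{\psi\zeta},\qquad \Theta=\{(1+\eta)^{-j}:j=0,1,\dots\}\cap[\theta_0,1].$$
The *scale* of $\theta\in\Theta$ is the power of two $\vartheta$ with $\vartheta\le\theta<2\vartheta$. There are $O(\Lambda)$ scales, and each exceeds $1/(200B)$.

An *instruction* is a sequence of independent uniform numbers in $[0,1)$, whose length is Poisson with mean $\tau$. It determines a walk from every vertex: on reading $z$ at $x$, move to neighbor number $\lfloor zd_x\rfloor+1$. For each scale $\vartheta$, we draw $Q=\lceil4\Lambda/(\eta^2\vartheta)\rceil$ independent instructions. Let $Y_1(v),\dots,Y_Q(v)$ be the endpoints of the resulting walks from $v$. For $\varphi\in\mathcal F\cup\{\alpha\}$, define
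$$\hat\varphi(v)=\frac1Q\sum_{l=1}^Q\varphi(Y_l(v)).$$
The *candidates* are the sets
$$T(\varphi,\theta)=\{v:|\hat\varphi(v)|\ge\theta\},\qquad\varphi\in\mathcal F,\ \theta\in\Theta,$$
where $\hat\varphi$ is taken at the scale of $\theta$. A candidate is described by $d$, $\varphi$, $\theta$, and the instructions. Deciding membership in it takes $Q$ walks.

**Lemma 4.2.** *With probability at least $1-\zeta/2$, for all scales $\vartheta$, all $\varphi\in\mathcal F\cup\{\alpha\}$, and all $v\in V$,*
$$|\hat\varphi(v)-H_\tau\varphi(v)|\le\eta(\mu(v)+\vartheta).\tag{4.3}$$

*Proof.* Fix $\vartheta$, $\varphi$, and $v$. The walks from $v$ are independent. We claim that (4.3) fails with probability at most $40\mu(v)e^{-\Lambda}/(\eta\vartheta)$.

The variables $\varphi(Y_l(v))$ lie in $[-1,1]$ and have second moment at most $\mu(v)$. By (2.3), the probability of failure is at most $2\exp(-Q\eta^2\vartheta/4)\le2e^{-\Lambda}$. This proves the claim if $\mu(v)\ge\eta\vartheta/20$.

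If $\mu(v)<\eta\vartheta/20$, then failure implies $\hat\alpha(v)\ge|\hat\varphi(v)|\ge\eta\vartheta/2$. We apply (2.4) to $Q\hat\alpha(v)$ with $x=Q\eta\vartheta/2\ge\Lambda$. Since $2e\mu(v)/(\eta\vartheta)<1/e$, the probability is at most
$$\Big(\frac{2e\mu(v)}{\eta\vartheta}\Big)^x\le\frac{2e\mu(v)}{\eta\vartheta}\,e^{1-\Lambda},$$
which again proves the claim.

Finally, $\sum_v\mu(v)\le\|\mu\|_1/d\le a/d$. The lemma follows from a union bound and the choice of $\Lambda$. □

It remains to test the candidates. For each scale $\vartheta$, we take
$$N=\lceil2\cdot10^6\Lambda B\vartheta\log(100B)/\psi\rceil$$
independent samples as follows. Choose $z$ with probability $d_z\alpha(z)/a$, run a fresh walk of duration $\tau$ from $z$ to an endpoint $v$, and choose a uniform neighbor $v'$ of $v$. For a candidate $T=T(\varphi,\theta)$ at this scale, let $\widehat{\mathrm{vol}}$ and $\hat\partial$ be the sample averages of
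$$\frac a{\hat\alpha(v)}\mathbf 1[v\in T]\qquad\text{and}\qquad\frac a{\hat\alpha(v)}\mathbf 1[v\in T,\ v'\notin T],$$
where both terms are zero if $v\notin T$. Sweep returns any candidate satisfying
$$\omega_\theta/2\le\widehat{\mathrm{vol}}\le3r/2,\qquad\hat\partial\le20\psi\,\widehat{\mathrm{vol}},\tag{4.4}$$
and returns nothing if there is none. Low thresholds need many instructions but few samples, and high thresholds need the reverse.

**Theorem 4.3.** *With probability at least $1-\zeta$, both of the following hold.*

(i) *Any set $T$ returned by Sweep is nonempty, with $\mathrm{vol}(T)\le2r$ and $h_T\le22\psi$.*

(ii) *If $\mathcal F$ contains a witness, then Sweep returns a set.*

*Sweep uses $O(B\Delta^2\Lambda^4\psi^{-3})$ walks, and a membership test uses $O(B\Delta^2\Lambda\psi^{-2})$ walks. Apart from reading its input and running the walks, Sweep performs $O(|\mathcal F|)$ arithmetic and table operations per walk.*

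*Proof.* Fix instructions for which (4.3) holds. If $v\in T(\varphi,\theta)$, then
$$\theta\le\hat\alpha(v)\le\mu(v)+\eta(\mu(v)+\theta).$$
Thus $\theta\le2\mu(v)$, and the error in (4.3) is at most $3\eta\mu(v)$. In particular, $\mu(v)/\hat\alpha(v)\in[0.99,1.01]$.

By self-adjointness, a sample has endpoint $v$ with probability $d_v\mu(v)/a$. Therefore the expectations of $\widehat{\mathrm{vol}}$ and $\hat\partial$ are within one percent of $\mathrm{vol}(T)$ and $|\partial T|$. The terms being averaged lie in $[0,a/\theta]$. By (2.3), an average of such terms with mean $y$ deviates by more than $(y+\psi\omega_\theta)/100$ with probability at most
$$2\exp\Big(-\frac{N\psi\omega_\theta\theta}{3\cdot10^4a}\Big)\le2e^{-\Lambda}.$$
So with probability at least $1-\zeta/2$, every candidate satisfies
$$|\widehat{\mathrm{vol}}-\mathrm{vol}(T)|\le0.03\,\mathrm{vol}(T)+0.01\psi\omega_\theta,\qquad \big|\hat\partial-|\partial T|\big|\le0.03|\partial T|+0.01\psi\omega_\theta.\tag{4.5}$$

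Together, (4.4) and (4.5) give
$$0.97\,\widehat{\mathrm{vol}}\le\mathrm{vol}(T)\le1.04\,\widehat{\mathrm{vol}},\qquad 0.97|\partial T|\le20.02\psi\,\widehat{\mathrm{vol}}.$$
This proves (i).

For (ii), let $\varphi$ be a witness and $g=H_\tau\varphi$, so that $|g|\le\mu$. For $\theta\in[\theta_0,1]$, let $\bar\theta$ be the least element of $\Theta$ with $\bar\theta\ge\theta$, and put $T_\theta=T(\varphi,\bar\theta)$. We verify (4.2), in which $b=4\eta\mu$. If $v\in T_\theta$, then $|g(v)|\ge\bar\theta-3\eta\mu(v)\ge\theta-b(v)$. If $|g(v)|-b(v)\ge\theta$, then $\theta\le\mu(v)$ and $\bar\theta\le\theta+\eta\mu(v)\le2\mu(v)$, so
$$|\hat\varphi(v)|\ge|g(v)|-3\eta\mu(v)\ge\theta+\eta\mu(v)\ge\bar\theta .$$
Lemma 4.1 now provides a candidate $T=T(\varphi,\bar\theta)$ with $\omega_{\bar\theta}\le\mathrm{vol}(T)\le5r/4$ and $h_T\le15\psi$. By (4.5), it has $\widehat{\mathrm{vol}}/\mathrm{vol}(T)\in[0.96,1.04]$ and $\hat\partial\le15.5\psi\,\mathrm{vol}(T)$. Hence it satisfies (4.4).

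Each of the $O(\Lambda)$ scales uses $N(2Q+1)=O(B\Delta^2\Lambda^3\psi^{-3})$ walks. The same walks serve all $\varphi\in\mathcal F$ and all $O(1/\eta)=O(Q)$ thresholds at that scale. This gives the stated costs. □

## 5. A Local Cut from a Large Return Probability

For $x\in U$, we write
$$\kappa(x)=\|p_{t,x}\|^2\le1/d.$$
Thus $d_x\kappa(x)$ is the probability that a walk of duration $2t$ from $x$ ends at $x$. If $Y_1,\dots,Y_M$ are the endpoints of independent walks from one vertex, we call $\chi=d\sum_l\mathbf e_{Y_l}$ their *cloud*. Each term $d\,\mathbf e_{Y_l}$ takes values in $[0,1]$, and $\|\chi\|_1\le dM$.

**Theorem 5.1.** *There are an absolute constant $C_1\ge1$ and a procedure $\mathrm{Cut}(x,K)$, defined for $x\in U$ and $d\le K\le d\sigma^2$, such that with probability at least $1-\zeta$ both of the following hold.*

(i) *Any set $T$ that it returns is nonempty, with $\mathrm{vol}(T)\le C_1K$ and $h_T\le22\psi$.*

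(ii) *If $\kappa(x)\ge1/K$, then it returns a set.*

*For $\zeta\ge\sigma^{-O(1)}$, the procedure uses $\tilde O(\sqrt{K/d}\,\psi^{-3})$ walks and further operations, and a membership test uses $\tilde O(\sqrt{K/d}\,\psi^{-2})$ walks.*

*Proof.* Let $n=K/d$, $M=\lceil40\sqrt n\rceil$, and $\tau=t/2$. Form the cloud $\chi$ of $M$ walks of duration $\tau$ from $x$. Write $\chi=\sum_i2^i\alpha_i$, where
$$\alpha_0=\chi\mathbf 1[\chi\le1],\qquad\alpha_i=2^{-i}\chi\mathbf 1[2^{i-1}<\chi\le2^i]\quad(1\le i\le\lceil\log_2M\rceil).$$
For every nonzero $\alpha_i$, run Sweep with
$$\alpha=\alpha_i,\quad\mathcal F=\{\alpha_i\},\quad B=B_i=352(i+1)^4\sqrt n,\quad\Delta=1,\quad r=C_1K/2.$$
Repeat this with $O(\log(1/\zeta))$ independent clouds, dividing an error probability of $\zeta/2$ among the calls, and return the first set found. By Theorem 4.3, it suffices to show that if $\kappa=\kappa(x)\ge1/K$, then one cloud yields a witness with probability at least $4/5$.

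Let $f=p_{t,x}$. We have $\langle H_\tau\chi,f\rangle=d\sum_lH_\tau f(Y_l)$. Each term of this sum has mean $\kappa$ and, by (2.2), lies in $[0,\sqrt{\kappa/d}]$. By Chebyshev's inequality, the sum is less than $M\kappa/2$ with probability at most $4/(M\sqrt{d\kappa})\le1/10$. Otherwise, Cauchy–Schwarz gives
$$\|H_\tau\chi\|^2\ge d^2M^2\kappa/4.$$

Next let $\Sigma=\|\chi\|_1+\|\chi\|^2$. By (2.1), $\|p_{\tau,x}\|^2\le\sqrt{\kappa/d}$. Since $d\kappa\ge1/n$,
$$\mathbb E\,\Sigma\le2dM+d^2M^2\sqrt{\kappa/d}\le(2n/M+\sqrt n)\,d^2M^2\kappa\le1.1\sqrt n\,d^2M^2\kappa .$$
Using Markov's inequality, we conclude that with probability at least $4/5$ we have $\chi\ne0$ and $\Sigma\le44\sqrt n\,\|H_\tau\chi\|^2$. Assume that this is so.

Let $a_i=\|\alpha_i\|_1$. Then $2^ia_i\le dM$. Also $4^ia_i\le2\Sigma$, because $\alpha_i\le2\alpha_i^2$ for $i\ge1$. Since $\sum_{i\ge0}(i+1)^{-2}<2$, the triangle inequality gives an index $i$ for which $g=H_\tau\alpha_i$ satisfies
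$$2^i\|g\|\ge\frac{\|H_\tau\chi\|}{2(i+1)^2}.$$
Therefore
$$\frac{a_i}{\|g\|^2}\le\frac{8(i+1)^4\Sigma}{\|H_\tau\chi\|^2}\le B_i .$$
This is the first condition in (4.1). The second holds because $\mu=g$. For the third, take $R=\{g\ge1/(100B_i)\}$. Then $\|g\mathbf 1_{V\setminus R}\|^2\le a_i/(100B_i)\le\|g\|^2/100$, and
$$\mathrm{vol}(R)\le100B_ia_i=O\big((i+1)^42^{-i}K\big).$$
This is at most $C_1K/2$ for a suitable absolute constant $C_1$. □

## 6. Approximating the Restricted Heat Kernel by Signed Sums

A good seed $u$ has $\kappa(u)\ge\beta^2/s$, so Theorem 5.1 already gives a cut of volume $O(s/\beta^2)$. In this section we reduce the volume to $2s$.

We need a polynomial that is close to $1$ near $z=1$ and is divisible by a high power of $z$. Polynomials with controlled coefficients are used for sublinear spectral estimates in [Kapralov et al. 26], and a related binomial construction appears in [Kapralov and Kochetkova 26]. Let $J=\lceil1600\log(C_1/\beta^2)\rceil$, and define
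$$F(z)=\sum_{l=2J}^{4J}\binom{4J}{l}z^l(1-z)^{4J-l}=z^{2J}\sum_{j=0}^{2J}c_jz^j,\qquad\Gamma=\sum_j|c_j|,\qquad P=\Gamma/\beta .$$

**Lemma 6.1.** *We have $(1-F(z))^2\le2(1-z)$ for $0\le z\le1$. Moreover, $\Gamma\ge1$ and $P^{12}=O(\sigma^\epsilon)$.*

*Proof.* The number $1-F(z)$ is the probability of more than $2J$ failures in $4J$ independent trials with success probability $z$. It lies in $[0,1]$, and it is at most $2(1-z)$ by Markov's inequality. Next,
$$1=F(1)\le\Gamma\le\sum_l\binom{4J}l2^{4J-l}\le81^J.$$
Hence $P=O(\beta^{-15000})$, and the last assertion follows from (3.1). □

Put $\kappa_0=C_1/s$. A vertex $x\in U$ is *sticky* if $\kappa(x)\ge\kappa_0$. Its *level* is the integer $i\ge0$ with $4^i\kappa_0\le\kappa(x)<4^{i+1}\kappa_0$. Since $\kappa(x)\le1/d$, a level $i$ can occur only if $K_i=4^{-i}s/C_1$ is at least $d$. There are at most $2\log_2\sigma$ such levels. Let
$$\gamma=\frac{1}{160\sqrt{C_1}\,P\log_2\sigma}.$$
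We call the seed $u$ *diffuse* if, for every level $i$ and every integer $0\le j\le5J$, a walk of duration $jt/J$ from $u$ ends at a vertex of level $i$ with probability at most $\gamma2^{-i}$.

The procedure $\mathrm{Search}(u)$ does the following for all these $i$ and $j$. It runs $\lceil5\cdot2^i/\gamma\rceil$ walks of duration $jt/J$ from $u$, and calls $\mathrm{Cut}(x,K_i)$ for the endpoint $x$ of each surviving walk. It returns the first set found.

**Lemma 6.2.** *Search uses $\tilde O(P\sqrt\sigma\,\psi^{-3})$ walks and further operations. With probability at least $0.98$, any set it returns is nonempty with volume at most $s$ and Cheeger ratio at most $22\psi$, and it returns a set if $u$ is not diffuse.*

*Proof.* Divide an error probability of $0.01$ among the $\sigma^{O(1)}$ calls to Cut. For each $i$ and $j$ there are $O(2^i/\gamma)$ calls, each of cost $\tilde O(2^{-i}\sqrt\sigma\,\psi^{-3})$. If $u$ is not diffuse, then for some $i$ and $j$ one of the endpoints has level $i$ with probability at least $1-e^{-5}$. That endpoint has $\kappa(x)\ge1/K_i$. The lemma follows from Theorem 5.1, since $C_1K_i\le s$. □

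For the rest of this section, let $u$ be good and diffuse. Taking $j=0$ shows that $u$ is not sticky. If $X$ is the endpoint of a walk from $u$ with any of the durations above, then summing over the levels gives
$$\mathbb E\big[\sqrt{\kappa(X)}\,\mathbf 1[X\text{ is sticky}]\big]\le4\gamma\sqrt{\kappa_0}\log_2\sigma=\frac{\beta}{40\Gamma\sqrt s},\qquad\mathbb E\sqrt{\kappa(X)}\le2\sqrt{\kappa_0}.\tag{6.1}$$
The same bounds hold when the duration is chosen at random among these values.

From now on, let $X$ be the endpoint of a walk from $u$ of duration $2t+jt/J$, where $j\in\{0,\dots,2J\}$ is chosen with probability $|c_j|/\Gamma$. Write $\Pr(X=x)=d_xq(x)$. Let $f=H^S_{2t}\mathbf e_u$. The algorithm cannot compute $f$, but it can sample $X$.

**Lemma 6.3.** *There is a function $w_0$, vanishing on sticky vertices, such that $|w_0|\le\Gamma q$ and $\|H_{2t}w_0-f\|\le\|f\|/20$.*

*Proof.* We have $\|H^S_t\mathbf e_u\|^2\le\kappa(u)\le C_1/s$ and $\|f\|^2\ge\beta^2/s$. Applying (2.1) to $f=H^S_t(H^S_t\mathbf e_u)$ gives
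$$\mathcal E(f)\le\frac{\log(C_1/\beta^2)}{2t}\|f\|^2\le\frac{J}{3200t}\|f\|^2 .$$
By Lemma 6.1, $(1-F(e^{-\lambda t/J}))^2\le2\lambda t/J$ for $\lambda\ge0$. Expanding $f$ in eigenfunctions of $I-W_U$, we obtain
$$\|f-F(H_{t/J})f\|^2\le\frac{2t}J\mathcal E(f)\le\frac{\|f\|^2}{1600}.$$

Now $F(H_{t/J})f=H_{2t}w$, where $w=\sum_jc_jH_{jt/J}f$. Since $0\le f\le p_{2t,u}$, we have $|w|\le\Gamma q$. Let $w_0$ be obtained from $w$ by setting it to zero on the sticky vertices. By (6.1) and (3.2),
$$\|H_{2t}(w-w_0)\|\le\sum_{x\text{ sticky}}d_x|w(x)|\,\|p_{2t,x}\|\le\Gamma\sum_{x\text{ sticky}}d_xq(x)\sqrt{\kappa(x)}\le\frac{\|f\|}{40}.$$
The triangle inequality completes the proof. □

We replace $w_0$ by a short signed sum, using Maurey's sampling argument (see [Pisier 81]). Set
$$m=\lceil5\cdot10^5C_1P^2\rceil,\qquad M=\lceil\sqrt\sigma\rceil,\qquad\ell=15\sqrt{C_1}+\log(100mM).$$
The procedure $\mathrm{Combine}(u)$ draws independent copies $X_1,\dots,X_m$ of $X$. From each $X_k$ it runs $M$ walks of duration $t$, with endpoints $Y_{k1},\dots,Y_{kM}$ and cloud $\chi_k$. If the walk defining $X_k$ was killed, then $\chi_k=0$. It puts
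$$\alpha=\min\Big\{1,\frac1{m\ell}\sum_k\chi_k\Big\},\qquad \mathcal F=\Big\{\varphi=\frac1{m\ell}\sum_k\xi_k\chi_k\ :\ \xi\in\{-1,0,1\}^m,\ |\varphi|\le\alpha\Big\}.$$
If $\alpha\neq0$, it calls Sweep with
$$\tau=t,\qquad B=2\ell P^2\sqrt\sigma,\qquad\Delta=400\sqrt{C_1}\,P,\qquad r=s,\qquad\zeta=0.01 .$$

**Theorem 6.4.** *If $u$ is good and diffuse, then with probability at least $0.97$ we have $\alpha\ne0$ and $\mathcal F$ contains a witness.*

*Proof.* For the analysis, we choose the signs at random. Given $X_k$, and independently of everything else, let $\xi_k$ be the sign of $w_0(X_k)$ with probability $|w_0(X_k)|/(\Gamma q(X_k))$, and zero otherwise. In particular, $\xi_k=0$ if $X_k$ is sticky or its walk was killed. Let $\varphi=(m\ell)^{-1}\sum_k\xi_k\chi_k$. We consider three events, each of probability at least $0.99$.

First, put
$$Z_k=\frac{\xi_k}M\sum_{l=1}^Mp_{t,Y_{kl}},\qquad\tilde f=\frac\Gamma m\sum_kZ_k .$$
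The $Z_k$ are independent. Given $X_k$ and $\xi_k$, the mean of $Z_k$ is $\xi_kp_{2t,X_k}$, and hence $\mathbb E\tilde f=H_{2t}w_0$. Each $Y_{kl}$ is distributed as the endpoint of a walk from $u$ of random duration $3t+jt/J\le5t$, so (6.1) applies to it. Using $\kappa(y)\le\sqrt{\kappa(y)/d}$ and $M\sqrt d\ge\sqrt s$, we obtain
$$\mathbb E\|Z_k\|^2\le\mathbb E\big[\xi_k^2\kappa(X_k)\big]+\frac1M\mathbb E\,\kappa(Y_{k1})\le\kappa_0+\frac{2\sqrt{\kappa_0}}{M\sqrt d}\le3\kappa_0 .$$
Thus
$$\mathbb E\|\tilde f-H_{2t}w_0\|^2\le\frac{3\Gamma^2\kappa_0}{m}\le\frac{\|f\|^2}{160000}.$$
By Markov's inequality and Lemma 6.3, with probability at least $0.99$,
$$\|\tilde f-f\|\le\tfrac3{40}\|f\|.\tag{6.2}$$

Second, condition on a nonsticky value of $X_k$. For each $y\in U$, the number $\chi_k(y)$ is a sum of independent variables in $[0,1]$, with mean $\nu_y=dMp_{t,X_k}(y)$. We have $\sum_y\nu_y\le M$, and $\nu_y\le M\sqrt{d\kappa_0}\le2\sqrt{C_1}$ by (2.2). By (2.4),
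$$\Pr(\chi_k(y)\ge\ell)\le(e\nu_y/\ell)^\ell\le\nu_ye^{1-\ell}.$$
Since $mMe^{1-\ell}\le0.01$, with probability at least $0.99$ all clouds from nonsticky vertices are bounded by $\ell$. In that case $|\varphi|\le1$, and so $\varphi\in\mathcal F$.

Third, we have $0\le\mu\le\frac d{m\ell}\sum_{k,l}p_{t,Y_{kl}}$. By (6.1) and Markov's inequality, with probability at least $0.99$,
$$\|\mu\|\le200\,\frac{dM}\ell\sqrt{\kappa_0}.\tag{6.3}$$

Suppose that all three events occur. We have
$$g=H_t\varphi=\frac{dM}{\ell\Gamma}\tilde f,\qquad a\le \frac{dM}{\ell},\qquad \|\tilde f\|\ge\frac{37}{40}\|f\|\ge\frac\beta{\sqrt{2s}}.$$
In particular, $\alpha\ne0$. It follows that
$$\frac a{\|g\|^2}\le\frac{2\ell\Gamma^2s}{dM\beta^2}\le B,$$
and (6.3) gives $\|\mu\|\le\Delta\|g\|$. Finally, $f$ vanishes outside $S$, so (6.2) gives $\|g\mathbf 1_{V\setminus S}\|\le\frac3{37}\|g\|$. Thus (4.1) holds with $R=S$. □

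## 7. A Lower Bound for the Number of Local Accesses

The square root is necessary even when $S$ has no boundary. The proof adapts the birthday argument of [Goldreich and Ron 02] to sets given by membership tests.

**Theorem 7.1.** *Let $m\ge2$ and $1\le K\le m$ be integers, and let $s=40m$. Suppose that an algorithm uses at most $q\ge1$ accesses to describe a set and at most $q$ accesses for each membership test. Suppose that, in every $40$-regular multigraph whose components all have volume $s$, at least a quarter of the seeds in each component lead, with probability at least $2/3$, to a nonempty set $T$ with $\mathrm{vol}(T)\le Ks$ and $h_T\le1/20$. Then $q=\Omega(\sqrt{s/K})$.*

*Proof.* Take $N=4K$ blocks of $m$ vertices. On each block choose independent uniform permutations $\pi_1,\dots,\pi_{20}$, and let the neighbors of $v$ be the vertices $\pi_i^{\pm1}(v)$. Name the vertices by a uniformly random bijection with $\{1,\dots,Nm\}$, and choose a uniform seed $u$.

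Let $X$ be a set of $j$ vertices in a block, where $1\le j\le m/2$. If $|\partial X|\le2j$, then $\pi_i(x)\in X$ for at least $18j$ of the $20j$ pairs $(x,i)$ with $x\in X$. The probability that this happens for some $X$ of size $j$ in a given block is at most
$$\binom mj\binom{20j}{2j}\Big(\frac jm\Big)^{18j}\le\Big(\frac mj\Big)^{3j}2^{10j}\Big(\frac jm\Big)^{18j}\le\Big(\frac jm\Big)^{5j}\le m^{-5}.$$
So with probability at least $1-2m^{-3}\ge3/4$, all such sets in all blocks have $h_X>1/20$. In that case the blocks are the components, and every nonempty $T$ with $h_T\le1/20$ contains more than half of some block.

Let $z_i$ be the fraction of block $i$ that lies in the described set $T$, taken to be empty if nothing is returned. Let $\bar z$ be the average of the $z_i$. With probability at least $\frac34\cdot\frac14\cdot\frac23=\frac18$, we have $\bar z\le1/4$ and $\max_iz_i>1/2$.

Consider two experiments. In the first, $x$ and $y$ are chosen independently and uniformly from one uniformly chosen block. In the second, they are chosen independently and uniformly from $V$. The probabilities that both lie in $T$ differ by
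$$\mathbb E\Big[\frac1N\sum_i(z_i-\bar z)^2\Big]\ge\frac1{128N}.\tag{7.1}$$

On the other hand, this event is decided from the names of $u,x,y$ with at most $3q$ accesses. We may assume $3q\le m/2$. Reveal the permutations and the naming only as they are needed; at most $9q$ vertices are ever touched. Say that a *collision* occurs if $u,x,y$ are not distinct, or if a newly revealed value of some $\pi_i^{\pm1}$ is a vertex already touched. In either experiment, this has probability at most
$$\frac3m+3q\cdot\frac{9q}{m-3q}\le\frac{57q^2}m .$$
Until a collision occurs, each answer is either determined by earlier answers or is a uniformly random name that has not yet appeared. Both experiments can therefore be coupled, up to the first collision, with one process in which all answers follow this rule. Hence the difference in (7.1) is at most $114q^2/m$, which proves the theorem. □

## 8. The Local Partitioning Algorithm

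We can now assemble the procedures. The bounds stated in the introduction are the case $d=1$ and $\sigma=s$.

**Theorem 8.1.** *Let $d\ge1$, $s\ge2d$, $\sigma=s/d$, and $0<h,\epsilon,\delta<1$. There are two randomized algorithms, taking these parameters and a seed as input, with the following property. Let $S$ be a set in a graph $G$ with $\mathrm{vol}(S)\le s$ and $h_S\le h$, all of whose vertices have degree at least $d$. Then there is $S'\subseteq S$ with $\mathrm{vol}(S')\ge(1-\delta)\mathrm{vol}(S)$ such that, for every seed in $S'$, each algorithm describes, with probability at least $9/10$, a nonempty set $T$ with*
$$h_T=O\big(\sqrt{h/(\epsilon\delta)}\big)$$
*and with the volume bound below.*

(i) *For the first algorithm, $\mathrm{vol}(T)=O(s\sigma^\epsilon)$. Its running time, including all local accesses, is $\tilde O(\sigma^{1/2+\epsilon}h^{-5/2})$.*

(ii) *For the second algorithm, $\mathrm{vol}(T)\le2s$. It makes $\tilde O(\sigma^{1/2+\epsilon}h^{-5/2})$ local accesses, and its running time is at most $\exp(O(\sigma^\epsilon))$ times this bound.*

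*In both cases, a membership test for $T$ takes time $\tilde O(\sigma^{1/2+\epsilon}h^{-2})$.*

*Proof.* Let $S'$ be the set of good seeds, which has the required volume by Lemma 3.1, and let $u\in S'$. If $\psi>1/100$, both algorithms return $\{u\}$, whose volume is at most $s$ and whose Cheeger ratio is at most $1<100\psi$. Assume therefore that $\psi\le1/100$.

The procedures below use $(\sigma/h)^{O(1)}$ walks and instructions, each of duration at most $5t$. By (2.4), with probability at least $0.99$ all of them have $O(t+\log(\sigma/h))=\tilde O(1/h)$ steps. We abort if this bound is exceeded. Each walk then costs $\tilde O(1/h)$. Recall also that $\psi\ge\sqrt h$.

The first algorithm calls $\mathrm{Cut}(u,s/\beta^2)$ with $\zeta=0.01$. By Lemma 2.1 and (3.2),
$$\kappa(u)\ge\|H^S_t\mathbf e_u\|^2\ge\|H^S_{2t}\mathbf e_u\|^2\ge\beta^2/s .$$
Since $\beta^{-2}\le\sigma^\epsilon$, all assertions about this algorithm follow from Theorem 5.1.

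The second algorithm runs $\mathrm{Search}(u)$ and, if nothing is returned, $\mathrm{Combine}(u)$. If $u$ is not diffuse, Lemma 6.2 applies. If $u$ is diffuse, then either Search returns a suitable set, or Combine does so by Theorems 6.4 and 4.3. The total probability of failure is at most $0.01+0.02+0.03+0.01<1/10$.

Search uses $\tilde O(P\sqrt\sigma\,\psi^{-3})$ walks, and the clouds in Combine use $O(P^2\sqrt\sigma)$ walks. In the call to Sweep made by Combine we have $|\mathcal F|\le3^m$ and
$$m=O(P^2),\qquad\Lambda=\tilde O(P^2),\qquad B=\tilde O(P^2\sqrt\sigma),\qquad\Delta=O(P).$$
By Theorem 4.3, this call uses $\tilde O(P^{12}\sqrt\sigma\,\psi^{-3})$ walks, and a membership test uses $\tilde O(P^6\sqrt\sigma\,\psi^{-2})$ walks. Lemma 6.1 gives the stated bounds on accesses and membership tests. Enumerating and testing the members of $\mathcal F$ multiplies the running time by at most $3^m=\exp(O(\sigma^\epsilon))$. □

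For a dense set, $\sqrt s$ can be as large as the number of vertices. The parameter $d$ lets us replace the volume by the number of vertices, with no assumption on the degrees.

**Corollary 8.2.** *Suppose that $s\ge2$, $s/2\le\mathrm{vol}(S)\le s$, $h_S\le h$, and $|S|\le k$, where $k$ is part of the input. Then the conclusions of Theorem 8.1 hold with $\sigma$ replaced by $2k/h$. In particular, $\tilde O(k^{1/2+\epsilon}h^{-3-\epsilon})$ accesses suffice.*

*Proof.* If $h>\delta/4$, we return the seed alone. Otherwise let $d=\max\{1,hs/(2k)\}$ and $S_0=\{v\in S:d_v\ge d\}$. Then $\mathrm{vol}(S\setminus S_0)\le h\,\mathrm{vol}(S)$, so $h_{S_0}\le2h/(1-h)\le3h$. Apply Theorem 8.1 to $S_0$ with parameters $3h$ and $\delta/2$, noting that $2\le s/d\le2k/h$ and $(1-\delta/2)(1-h)\ge1-\delta$. □

Taking $d=1$ and $\epsilon=1/\log s$ in Theorem 8.1(ii), for $s\ge3$, gives volume at most $2s$ and Cheeger ratio $O(\sqrt{h\log s/\delta})$ in total time $\tilde O(\sqrt s\,h^{-5/2})$. For fixed $\epsilon$ and $\delta\le3/4$ and a sufficiently small constant $h$, Theorem 7.1 shows that the guarantee in (ii) requires $\Omega(\sqrt s)$ accesses and the guarantee in (i) requires $\Omega(s^{(1-\epsilon)/2})$, in either the construction or a membership test.

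We have not optimized the constants, which are very large, or the power of $h$. In particular, the bound $s^{1/2+\epsilon}h^{-5/2}$ is no longer sublinear in $s$ when $h\le s^{-1/5}$. Determining the best dependence on $h$ remains open.
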